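# Strong stationarity of adaptively computed controls for Signorini's problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive methods for the optimal control of Signorini's problem compute approximate stationary points of penalized and discretized problems. For tracking-type objectives in two and three dimensions, we study whether such points are nearly stationary for the contact problem itself.

First, let the body be homogeneous and isotropic, the contact surface flat and the obstacle analytic. Let the control forces act at a positive distance from this surface, and let contact stay away from its rim. Under arbitrary closed convex control constraints, we prove an a-posteriori estimate for the gradient of the unregularized objective. Up to a constant, its error is bounded by the dual residual plus $1/|\log t|$, where $t$ is the primal residual plus the inverse penalty parameter. For the adjoint state the rate is $|\log t|^{-1/2}$. Both rates are sharp. No sign condition, second-order condition or regularity of the free boundary is assumed. The main tool is a covering estimate for the set where gap and pressure are both small, which we derive from the entropy of the heat flow.

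Second, for unconstrained distributed controls, the penalty path can rest at a non-stationary control. For polyhedric contact constraints and convergent discretizations, we show that two additional line searches per stage make every accumulation point strongly stationary.

## 1. Introduction

When a workpiece is pressed against a rigid tool, one would like to choose the applied forces so that the deformation comes close to a prescribed one. In the static, linear elastic model, this is an optimal control problem governed by Signorini's variational inequality. Rademacher and Rosin [19], building on [14], replace the contact condition by a cubic penalty with parameter $\gamma$ and apply finite elements and Newton's method. Their dual weighted residual estimators split the error in the objective value into three parts and steer an adaptive path-following algorithm.

These estimators presuppose that the computed control is close to a solution. What the algorithm delivers, however, is an approximate stationary point of a smoothed nonconvex problem. Limits of the penalized optimality systems are known to be C-stationary [19, 21], and this concept admits directions of first-order descent. Moreover, the derivation in [19] uses a sign condition on the adjoint state, which fails in the experiments reported there. This leaves a basic question: do small residuals imply that the computed control is nearly stationary for the contact problem?

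We show that the answer depends on where the forces act.

*Remote controls.* Let the control be a Neumann or volume force supported away from the contact surface. Assume a homogeneous isotropic body, a flat contact surface, an analytic obstacle, and a positive gap near the rim of that surface. Let $\theta(q)$ measure the failure of stationarity for the unregularized problem, and let $\rho,\rho^*,\rho^q$ be the primal, dual and control residuals of any approximation. For small $\rho$ and large $\gamma$, Theorem 4.5 gives

$$\theta(q)\le \|\rho^q\|+C\|\rho^*\|+\frac{C}{\bigl|\log(\|\rho\|+1/\gamma)\bigr|}.$$

The logarithm cannot be improved, even next to a global minimizer with quadratic growth. In this setting, path following leads to strongly stationary points under any closed convex control constraint. For the obstacle problem with control constraints, by contrast, even minimizers need not be strongly stationary [24].

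*Distributed controls.* If the force acts up to the contact surface, all residuals can vanish for every $\gamma$ at a control that admits descent. For unconstrained controls we add two line searches to each stage of the algorithm. If the discretizations converge, all accumulation points are then strongly stationary (Theorem 5.3). This needs only polyhedricity of the feasible set, and neither flatness nor analyticity.

Goal-oriented estimators for the control of variational inequalities are developed in [12, 14, 19]. They concern the objective value. Convergence rates for regularized minimizers are proved in [21]. Directional differentiability and strong stationarity go back to Mignot [15]; see [5] for elasticity and [7] for Newton differentiability of the obstacle problem. Closest to our estimate is the work of Alphonse and Wachsmuth [1]. For the obstacle problem, they show that derivatives of penalized solution maps converge, along subsequences and in the weak operator topology, to some generalized derivative. In our setting we identify the limit and obtain convergence in norm with the sharp rate. The function space descent method of [13] leads to a form of C-stationarity. Methods that exclude first-order descent in the limit are known in finite dimensions, see [10].

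Our analysis of remote controls starts from the classical reduction of isotropic contact to a scalar problem, cf. [2, 20]. For that problem, Focardi and Spadaro [9] proved that the free boundary has locally finite Minkowski content, using the method of Naber and Valtorta [16]. This is not enough for an error estimate, because an approximation can create new contact zones far from the exact free boundary. We need to control the whole set where gap and pressure are small, in the spirit of the effective critical sets of [17].

From [9, 16] we take the idea that the drop of the frequency controls the distance to a plane. Their Reifenberg and covering arguments are replaced by a short computation with the entropy of the heat flow [18, 23]. The resulting bound is related to a theorem of Bishop and Jones [6]. Entropy and Fisher information are used for a different problem on thin sets in [8].

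Section 2 introduces the problem. Section 3 estimates the set where gap and pressure are small, and Section 4 derives the a-posteriori estimate. Section 5 contains the convergence results and the examples. We end with conclusions and an outlook.

## 2. Problem formulation

In this section we fix the contact problem, the notion of stationarity and the residuals.

**2.1. Signorini's problem.** Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain. Let $\Gamma_D,\Gamma_C\subset\partial\Omega$ be nonempty and relatively open, with disjoint closures. We set

$$V=\{v\in H^1(\Omega)^d: v=0\text{ on }\Gamma_D\},$$

$$\langle Au,v\rangle=a(u,v)=\int_\Omega\lambda_m\operatorname{div}u\operatorname{div}v+2\mu_m\,\varepsilon(u):\varepsilon(v)\,dx,$$

where $\mu_m>0$ and $3\lambda_m+2\mu_m>0$. The norm on $V$ is $\|v\|=a(v,v)^{1/2}$, and $\|\cdot\|_*$ is the dual norm. The space $L^2(\Omega)^d\subset V'$ has scalar product $(\cdot,\cdot)$ and norm $\|\cdot\|_0$.

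The normal trace $\tau v=v\cdot n|_{\Gamma_C}$ maps $V$ continuously into $L^4(\Gamma_C)$. For an initial gap $\psi\in L^\infty(\Gamma_C)$, let $K=\{v\in V:\tau v\le\psi\}$. The state $u=S(\ell)$ for a load $\ell\in V'$ is defined by

$$u\in K,\qquad \langle \ell-Au,v-u\rangle\le0\quad\forall v\in K.\tag{1}$$

We assume that $K$ is nonempty and polyhedric. This holds if $\Gamma_C$ is flat [15, 25]; for curved boundaries see [5]. The map $S:V'\to V$ has Lipschitz constant one, and Mignot's theorem [15] gives

$$S(\ell+sf_s)=S(\ell)+sP_{\mathcal C}A^{-1}f+o(s)\qquad\text{if }s\downarrow0\text{ and }f_s\to f\text{ in }V'.\tag{2}$$

Here $P_{\mathcal C}$ is the projection in $V$ onto the critical cone

$$\mathcal C=\mathcal C(\ell)=\{v\in\overline{\mathbb R_+(K-u)}:\langle\ell-Au,v\rangle=0\}.$$

**2.2. Optimization problem.** Let $Q$ be a Hilbert space and $\mathcal B:Q\to V'$ linear and compact. Let $Q_{\rm ad}\subset Q$ be nonempty, closed and convex, with projection $\Pi$. Given $u_D\in L^2(\Omega)^d$, $q_D\in Q$ and $\alpha>0$, we consider

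$$\min_{q\in Q_{\rm ad}}F(q)=J(q,S(\mathcal Bq)),\qquad J(q,u)=\tfrac12\|u-u_D\|_0^2+\tfrac\alpha2\|q-q_D\|_Q^2.\tag{P}$$

**Definition 2.1.** *A control $q$ with state $u$ is strongly stationary if there is $p\in V$ such that, with $\mu=u-u_D-Ap$,*

$$q=\Pi(q_D-\alpha^{-1}\mathcal B^*p),\qquad p\in\mathcal C(\mathcal Bq),\qquad\langle\mu,v\rangle\ge0\quad\forall v\in\mathcal C(\mathcal Bq).\tag{3}$$

By (2), such a control satisfies $F'(q;q'-q)\ge0$ for all $q'\in Q_{\rm ad}$.

**2.3. Regularization and residuals.** For $\gamma\ge1$ we use the penalty of [19]. With $\beta=\gamma(\tau u-\psi)^+$, it reads

$$r(\gamma;u)(v)=\int_{\Gamma_C}\beta^3\tau v,\qquad \partial_ur(\gamma;u)(z,v)=3\gamma\int_{\Gamma_C}\beta^2\,\tau z\,\tau v.$$

Let $S_\gamma(\ell)$ solve $Au+r(\gamma;u)=\ell$. The map $S_\gamma$ is continuously differentiable and has Lipschitz constant one. It converges pointwise to $S$, by [19, Lemma 3.3] and the density of $L^2(\Omega)^d$ in $V'$.

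For any triple $(q,\tilde u,\tilde p)\in Q\times V\times V$ we define

$$\begin{aligned}\rho&=\mathcal Bq-A\tilde u-r(\gamma;\tilde u),\\ \rho^*&=\tilde u-u_D-A\tilde p-\partial_ur(\gamma;\tilde u)\tilde p,\\ \rho^q&=q-\Pi(q_D-\alpha^{-1}\mathcal B^*\tilde p).\end{aligned}\tag{4}$$

These residuals contain the discretization and iteration errors. For finite elements, the dual norms of $\rho$ and $\rho^*$ are bounded by standard residual estimators [22].

**2.4. Remote controls.** Sections 3, 4 and 5.1 rest on the following assumption. We write $x=(x',x_d)$.

**Assumption R.** *There is an open set $U\subset\mathbb R^d$ with $\overline{\Gamma_C}\subset U$ and $U\cap\Gamma_D=\emptyset$ such that:*

1. *$\Omega\cap U=\{x\in U:x_d>0\}$, so that $n=-e_d$ on $\Gamma_C$;*
2. *$\psi$ is real analytic on $\Gamma_C$;*
3. *$\langle\mathcal Bq,v\rangle=0$ for all $q\in Q$ and all $v\in V$ supported in $U$.*

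This covers spherical and cylindrical tools, with $L^2$ forces on any part of $\Omega$ or of the Neumann boundary outside $U$.

The gap of a state $u$ is $g=\psi-\tau u$. For $\delta>0$ let

$$\Gamma_\delta=\{x\in\Gamma_C:\operatorname{dist}(x,\partial\Gamma_C)\ge\delta\},$$

$$Q_\delta=\{q\in Q:\|q\|_Q\le1/\delta,\ \ \psi-\tau S(\mathcal Bq)\ge\delta\text{ on }\Gamma_C\setminus\Gamma_\delta\},$$

where $\partial\Gamma_C$ is the rim of $\Gamma_C$ in the plane. Since $\mathcal B$ is compact, $Q_\delta$ is weakly sequentially compact. Constants $c,C>0$ may depend on the data and on $\delta$, but not on $q\in Q_\delta$, on $\gamma$ or on the approximation.

Finally, $V_U'$ is the space of loads $f\in V'$ that are given in $U$ by an $L^2$ volume force. Its norm is $\|f\|_U=\|f\|_*+\|f\|_{L^2(\Omega\cap U)}$. It contains $L^2(\Omega)^d$ and the range of $\mathcal B$.

## 3. The nearly biactive set

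In this section we bound the capacity of the set where gap and pressure are both small. For a ball $B_r$ centered on $\{x_d=0\}$, we write $B_r^+=B_r\cap\{x_d>0\}$ and $B_r'=B_r\cap\{x_d=0\}$. A *test function in $B_r$* is an element of $H^1(B_r^+)$ that vanishes near $\partial B_r$.

**3.1. Reduction to a scalar problem: known and preliminary results.** Let $\varkappa=2\mu_m(\lambda_m+\mu_m)/(\lambda_m+2\mu_m)$. The following local form of Boussinesq's representation is proved in Appendix A.

**Lemma 3.1.** *Every $x_0\in\overline{\Gamma_C}$ is the center of a ball $B_r\subset U$ with the following property. Let $v\in V$ and $f\in V_U'$, and suppose that $\nu=f-Av$ vanishes on $\ker\tau$. Then there are a harmonic $W^0\in H^1(B_r^+)$ and a function $y\in H^2(B_r^+)$ with*

$$v\cdot n=W^0+y\ \text{ on }B_r',\qquad\varkappa\int\nabla W^0\cdot\nabla\varphi=-\langle\nu,\varphi n\rangle$$

*for all test functions $\varphi$ in $B_r$. Both depend linearly on $(v,f)$, with norms at most $C(\|v\|+\|f\|_{L^2(\Omega\cap U)})$. If $f$ vanishes in $U$, then $|\nabla_{x'}^ky|\le C^{k+1}k!\,\|v\|$ on $B_r'$ for all $k\ge0$.*

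A function $w\in H^1(B_R^+)$ solves the *scalar Signorini problem in $B_R$* if $w\ge0$ on $B_R'$ and $\int\nabla w\cdot\nabla\varphi\ge0$ for every test function with $w+\varphi\ge0$ on $B_R'$. By [3], $w$ is locally $C^{1,1/2}$ up to $B_R'$, with bounds in terms of $\|w\|_{L^2}$. On $B'_R$ we have $\partial_nw\ge0$ and $w\,\partial_nw=0$.

We extend $w$ evenly in $x_d$. Then $w^2$ is subharmonic. For $w\not\equiv0$ and $x\in B_R'$ let

$$H(x,s)=s^{1-d}\int_{\partial B_s(x)}w^2,\qquad N(x,s)=\frac{s^{2-d}}{H(x,s)}\int_{B_s(x)}|\nabla w|^2.$$

Then $H>0$, and Almgren's identities hold [4]:

$$\partial_sH=\frac{2NH}{s},\qquad\partial_sN=\frac{2}{s^dH}\int_{\partial B_s(x)}\bigl((z-x)\cdot\nabla w-Nw\bigr)^2\,do(z).\tag{5}$$

They are often stated at free boundary points. Their derivation uses only that $w\,\partial_nw$ and $\partial_nw\,\nabla_{x'}w$ vanish on $B_R'$, so they hold at every center $x\in B_R'$.

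**Lemma 3.2.** *Let $u=S(\mathcal Bq)$.*

(a) *Every $x_0\in\Gamma_C$ is the center of a ball $B_r$, independent of $q$, in which $g$ is the trace of a solution $w_q$ of the scalar Signorini problem. The map $q\mapsto w_q\in H^1(B_r^+)$ turns weak into strong convergence. The pressure $\lambda=\varkappa\,\partial_nw_q\ge0$ does not depend on the ball.*

(b) *If $q\in Q_\delta$, then $\lambda$ vanishes outside $\Gamma_\delta$, its extension by zero satisfies $\|\lambda\|_{C^{0,1/2}}\le C$, and*

$$a(u,v)+\int_{\Gamma_C}\lambda\,\tau v=\langle\mathcal Bq,v\rangle\quad\forall v\in V.\tag{6}$$

(c) *If $q\in Q_\delta$, then none of the functions $w_q$ vanishes identically.*

(d) *For all $q\in Q$ we have $\tau u\le C\|u\|$ on $\Gamma_C$.*

*Proof.* By (1), $\Lambda=\mathcal Bq-Au$ vanishes on $\ker\tau$. Hence Lemma 3.1 applies with $v=u$ and $f=\mathcal Bq$.

(a) After decreasing $r$, we have $\overline{B_r'}\subset\Gamma_C$, and the series

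$$\Psi=\sum_{k\ge0}\frac{(-1)^k}{(2k)!}\,x_d^{2k}\,\Delta_{x'}^k\bigl(\psi-y(\cdot,0)\bigr)$$

converges in $C^2(\overline{B_r})$. Its sum is harmonic and even in $x_d$. Thus $w_q=\Psi-W^0$ has trace $g$ and satisfies

$$\varkappa\int\nabla w_q\cdot\nabla\varphi=\langle\Lambda,\varphi n\rangle.$$

If $g+\varphi\ge0$ on $B_r'$, then $u-\varphi n\in K$, and the right-hand side is nonnegative. So $w_q$ solves the scalar problem, and $\lambda$ is the local density of $\Lambda$. Finally, $w_q$ is a continuous affine function of $u$, and $\mathcal B$ is compact.

(b) Complementarity gives $\lambda=0$ outside $\Gamma_\delta$. If $v\in V$ is bounded and $\tau v=0$ on $\Gamma_\delta$, then $u\pm sv\in K$ for small $s$, so $\langle\Lambda,v\rangle=0$. Truncation extends this to unbounded $v$. A finite cover of $\Gamma_\delta$ and a partition of unity now give (6) and the Hölder bound.

(c) Let $O$ be the open set of points of $\Gamma_C$ near which $g=\lambda=0$. If $x_0\in\overline O\cap\Gamma_C$, the function $w_q$ belonging to $x_0$ has zero Cauchy data on an open set. It therefore vanishes, and $x_0\in O$. So $O$ is a union of components of $\Gamma_C$. Each component meets $\Gamma_C\setminus\Gamma_\delta$, where $g\ge\delta$. Hence $O=\emptyset$.

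(d) Let $x_0\in\overline{\Gamma_C}$. Since $\langle\Lambda,\varphi n\rangle\ge0$ for $\varphi\ge0$, the even extension of $W^0$ is subharmonic. Thus $W^0+y\le C\|u\|$ on $B'_{r/2}$, and finitely many such sets cover $\overline{\Gamma_C}$. □

**3.2. A covering estimate.** The next theorem is the geometric core of the paper. A set is *$r$-separated* if its points have mutual distance at least $r$.

**Theorem 3.3.** *Let $M\ge1$, and let $w$ solve the scalar Signorini problem in $B_{16}$ with*

$$N(x,12)\le M,\qquad H(x,1)\ge1/M\qquad\forall x\in\overline{B_1'}.\tag{7}$$

*There are $c_0,C>0$, depending only on $M$, such that for $0<r\le1$ every $r$-separated subset of*

$$\{x\in\overline{B_1'}:w(x)+\partial_nw(x)\le c_0r^M\}$$

*has at most $Cr^{2-d}$ points.*

We first show that points with a small frequency drop lie close to a hyperplane of $\mathbb R^{d-1}$. For $d=2$, a hyperplane is a point.

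**Lemma 3.4.** *Assume (7) and put $m=d+2M$. There are $c_0,C>0$, depending only on $M$, with the following property. Let $x\in\overline{B_1'}$ and $0<\sigma\le1$ satisfy $w(x)+\partial_nw(x)\le c_0\sigma^M$. Then there is an affine hyperplane $L(x,\sigma)\subset\mathbb R^{d-1}$ such that, for all $y\in\overline{B_1'}$ and $k=2+|x-y|/\sigma$,*

$$\operatorname{dist}(y,L(x,\sigma))^2\le C\sigma^2k^m\bigl(N(y,k\sigma)-N(y,\sigma/2)\bigr).\tag{8}$$

*Proof.* Let $\hat w(z)=w(x+\sigma z)/H(x,\sigma)^{1/2}$, with corresponding functions $\hat H,\hat N$. By (5) and (7), $H(x,\sigma)\ge\sigma^{2M}/M$. Therefore

$$\hat w(0)+\partial_n\hat w(0)\le c_0\sqrt M,\qquad\hat H(0,1)=1,\qquad\hat H(0,s)\le s^{2M}\quad(1\le s\le12/\sigma).\tag{9}$$

Let $D$ be the ball of radius $1/2$ around $e_d$. Let $P$ be the orthogonal projection of $L^2(D)$ onto the complement of $\hat w$.

We claim that, for $c_0$ small, there is $i<d$ with $\|P\partial_i\hat w\|_{L^2(D)}\ge c_0$. Otherwise take counterexamples with $c_0\to0$. By (9) and the $C^{1,1/2}$ estimate, a subsequence converges in $C^1(\overline{B_2^+})$ to a harmonic $w_\infty\not\equiv0$ with $w_\infty(0)=\partial_dw_\infty(0)=0$. By analyticity, $w_\infty\not\equiv0$ on $D$. Hence there are numbers $b_i$ with $\partial_iw_\infty=b_iw_\infty$ for all $i<d$, first on $D$ and then on $B_2^+$. It follows that $w_\infty=e^{b\cdot z'}\varphi(z_d)$, where $\varphi''=-|b|^2\varphi$ and $\varphi(0)=\varphi'(0)=0$. This gives $w_\infty\equiv0$, a contradiction.

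For $\hat y\in\mathbb R^{d-1}$ let $T(\hat y)=P\bigl((z-\hat y)\cdot\nabla\hat w\bigr)$. The scalar product of $T(\hat y)$ with the unit vector in the direction $P\partial_i\hat w$ is an affine function of $\hat y$. Its $i$-th derivative has modulus at least $c_0$. Its zero set $\hat L$ is thus a hyperplane, and

$$\operatorname{dist}(\hat y,\hat L)\le c_0^{-1}\|T(\hat y)\|_{L^2(D)}.$$

Now let $\hat y=(y-x)/\sigma$, and note that $k\sigma\le4$. We have

$$D\subset B_k(\hat y)\setminus B_{1/2}(\hat y),\qquad B_k(\hat y)\subset B_{2k}(0).$$

Subharmonicity and (9) give $\hat w^2\le C\hat H(0,3k)\le Ck^{2M}$ on $B_{2k}(0)$. Let $\Delta=\hat N(\hat y,k)-\hat N(\hat y,1/2)\in[0,M]$. Since $P\hat w=0$, identity (5) yields

$$\begin{aligned}\|T(\hat y)\|_{L^2(D)}^2&\le\int_D\bigl((z-\hat y)\cdot\nabla\hat w-\hat N(\hat y,\tfrac12)\hat w\bigr)^2\\&\le\int_{1/2}^ks^d\hat H(\hat y,s)\,\partial_s\hat N(\hat y,s)\,ds+2\Delta^2\int_{B_k(\hat y)}\hat w^2\ \le\ Ck^m\Delta.\end{aligned}$$

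This is (8) with $L(x,\sigma)=x+\sigma\hat L$. □

*Proof of Theorem 3.3.* Let $E\ne\emptyset$ be an $r$-separated subset. Let $Y$ be uniformly distributed on $E$, and let $\Xi$ be an independent standard Gaussian vector in $\mathbb R^{d-1}$. The density $f_t$ of $X_t=Y+\sqrt t\,\Xi$ is a finite mixture of Gaussians and solves $\partial_tf_t=\frac12\Delta f_t$. Its entropy $h(t)=-\int f_t\log f_t$ satisfies the classical identities (see [23])

$$h'=\frac12\int f_t|\nabla\log f_t|^2=-\frac12\int f_t\,\Delta\log f_t,\qquad h''=-\frac12\int f_t\,|\nabla^2\log f_t|^2.\tag{10}$$

Differentiating the mixture gives

$$\nabla^2\log f_t(z)=-t^{-1}I+t^{-2}\operatorname{Cov}(Y\mid X_t=z).\tag{11}$$

In particular, $0\le th'(t)\le(d-1)/2$.

Fix $t=\sigma^2\in[r^2,1]$. For $z\in\mathbb R^{d-1}$, let $\pi(z)$ be a nearest point of $E$, with ties broken by a fixed order. Lemma 3.4 provides $L_z=L(\pi(z),\sigma)$. We evaluate (11) on a unit normal $e$ of $L_z$ and obtain

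$$t^2|\nabla^2\log f_t(z)|^2\ge\Bigl(1-\frac{\operatorname{Var}(e\cdot Y\mid X_t=z)}{t}\Bigr)^2\ge1-\frac2t\,\mathbb E\bigl[\operatorname{dist}(Y,L_z)^2\mid X_t=z\bigr].$$

Moreover, $|\pi(X_t)-Y|\le2|X_t-Y|=2\sigma|\Xi|$. Put $\bar k=2+2|\Xi|$ and $\bar N(y,s)=N(y,\min(s,4))$. Then (8) and (10) imply

$$-th''(t)\ge\frac1{2t}-\frac{b(t)}t,\qquad b(\sigma^2)=C\,\mathbb E\Bigl[\bar k^m\bigl(\bar N(Y,\bar k\sigma)-\bar N(Y,\sigma/2)\bigr)\Bigr].\tag{12}$$

The frequency drops telescope. Since $0\le\bar N\le M$,

$$\int_r^1\bigl(\bar N(Y,\bar k\sigma)-\bar N(Y,\sigma/2)\bigr)\frac{d\sigma}\sigma\le\int_{1/2}^{\bar k}\bar N(Y,s)\frac{ds}s\le M\log(2\bar k).$$

All moments of $\bar k$ are finite, so $\int_{r^2}^1b(t)\,dt/t\le C$. Integrating (12) gives

$$h(1)-h(r^2)=\bigl[th'\bigr]_{r^2}^1-\int_{r^2}^1th''\,dt\ge\log\frac1r-C.$$

We have $h(1)\le C$, because $\mathbb E|X_1|^2\le d$. The separation of $E$ gives $f_{r^2}\le C/(r^{d-1}\#E)$, and hence $h(r^2)\ge\log(r^{d-1}\#E)-C$. Together these inequalities show that $r^{d-1}\#E\le Cr$. □

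**3.3. Capacity.** We return to the elastic problem.

**Corollary 3.5.** *There is $s_0\in(0,\min(\delta,1))$ such that, for $q\in Q_\delta$ and $0<s\le s_0$, there is a Lipschitz function $\phi:\mathbb R^d\to[0,1]$ with*

$$\phi=1\ \text{ on }\ Z_s=\{x\in\Gamma_C:g(x)+\lambda(x)\le s\},\qquad\|\phi\|_{H^1(\mathbb R^d)}^2\le\frac C{|\log s|}.$$

*Proof.* We may assume $Z_s\neq\emptyset$. Note that $Z_s\subset\Gamma_\delta$. Cover $\Gamma_\delta$ by finitely many sets $B'_{r/16}$ with $B_r$ from Lemma 3.2, and rescale each $B_r$ to $B_{16}$. By parts (a) and (c) of that lemma, $\{w_q:q\in Q_\delta\}$ is compact in $H^1$ and does not contain zero. Hence (7) holds with one constant $M$.

Let $\varrho=C_1s^{1/M}$ with $C_1$ large. We apply Theorem 3.3 to maximal separated subsets. It shows that the $r$-neighborhood of $Z_s$ in $\mathbb R^d$ has volume at most $Cr^2$ for $\varrho\le r\le1$. Define

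$$\phi(x)=\min\Bigl\{1,\ \frac{2}{|\log\varrho|}\Bigl(\log\frac{\sqrt\varrho}{\operatorname{dist}(x,Z_s)}\Bigr)^+\Bigr\}.$$

There are $O(|\log\varrho|)$ dyadic shells between the distances $\varrho$ and $\sqrt\varrho$. Each contributes at most $C|\log\varrho|^{-2}$ to $\int|\nabla\phi|^2$. Also $\int\phi^2\le C\varrho$. □

## 4. An a-posteriori estimation of the stationarity error

In this section we compare the linearization of the penalized equation with that of the contact problem. For $q\in Q_\delta$ let

$$V_q=\{v\in V:\tau v=0\text{ a.e. on }\{\lambda>0\}\}.$$

Let $G_qf\in V_q$ solve $a(G_qf,z)=\langle f,z\rangle$ for all $z\in V_q$. For arbitrary $\tilde u\in V$ and $\gamma\ge1$, with $\rho$ from (4), we set

$$\tilde G=\bigl(A+\partial_ur(\gamma;\tilde u)\bigr)^{-1},\qquad t=\|\rho\|_*+\frac1\gamma,\qquad\omega(t)=\frac1{\log(2+1/t)}.$$

We also write $u=S(\mathcal Bq)$, $e=\tilde u-u$ and $\beta=\gamma(\tau\tilde u-\psi)^+$.

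**4.1. Stability of the linearization.** We begin with the error in the state.

**Lemma 4.1.** *If $q\in Q_\delta$ and $\|\rho\|_*\le1$, then $\|e\|^2+\gamma^{-1}\int_{\Gamma_C}\beta^4\le Ct$.*

*Proof.* By (4) and (6),

$$\int_{\Gamma_C}(\lambda-\beta^3)\,\tau z=a(e,z)+\langle\rho,z\rangle\quad\forall z\in V.\tag{13}$$

Take $z=e$. Since $\tau e=g+\tau\tilde u-\psi$ and $\lambda g=0$, we have $\beta^3\tau e\ge\beta^4/\gamma$ and

$$\lambda\,\tau e\le\frac{\lambda\beta}\gamma\le\frac{\beta^4+3\lambda^{4/3}}{4\gamma}.$$

The claim follows from the bound on $\lambda$ and Young's inequality. □

The next lemma allows us to cut off solutions of the linearized problem at a cost measured by capacity.

**Lemma 4.2.** *Let $q\in Q_\delta$, $\|f\|_U\le1$, $v=G_qf$ and $\nu=f-Av$.*

(a) *For each bounded $\chi\in H^1(\Omega)$ there is $v_\chi\in V$ with $\tau v_\chi=\chi\,\tau v$ and $\|v_\chi\|\le C\|\chi\|_{H^1}$.*

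(b) *For Lipschitz $\phi$ and $z\in V$, we have $|\langle\nu,\phi z\rangle|\le C\|\phi\|_{H^1}\|z\|$.*

(c) *Let $0<s\le1$. If $z\in V$ and $\tau z=0$ on $\{0<\lambda<s\}$, then $|\langle\nu,z\rangle|\le Cs^{-1}\|\tau z\|_{L^2(\{\lambda\ge s\})}$.*

*Proof.* The functional $\nu$ vanishes on $V_q\supset\ker\tau$, so Lemma 3.1 applies. The function $\hat y(x)=2y(x',x_d/2)-y(x',x_d)$ lies in $H^2(B_r^+)$. On $B_r'$ it has the trace of $y$ and zero normal derivative. Put $W=W^0+\hat y$ and $\Phi=-\varkappa\Delta\hat y$. Then $W=v\cdot n$ on $B_r'$, $\|W\|_{H^1}+\|\Phi\|_{L^2}\le C$, and

$$\varkappa\int\nabla W\cdot\nabla\varphi=\int\Phi\varphi-\langle\nu,\varphi n\rangle\tag{14}$$

for all test functions in $B_r$. The last term vanishes if $\varphi$ has zero trace on $\{\lambda>0\}$, as $W$ does.

Test (14) with $\varphi W/\sqrt{W^2+\epsilon}$ for smooth $\varphi\ge0$, and let $\epsilon\to0$. After even extension, this gives $-\varkappa\Delta|W|\le|\Phi|$ in $B_r$. Since $2>d/2$, the local maximum principle [11, Theorem 8.17] yields $|W|\le C$ on $B_{r/2}$. Testing with $\varphi^2W$ and using $H^1\subset L^4$ then gives

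$$\|\varphi\nabla W\|_{L^2}\le C\|\varphi\|_{H^1}\tag{15}$$

for bounded test functions in $B_{r/2}$. By truncation, (15) holds for all test functions in $B_{r/2}$.

Cover $\overline{\Gamma_C}$ by finitely many of the balls $B_{r/2}$, with corresponding functions $W_i,\Phi_i$. Choose smooth $\eta_i$ supported in these balls with $\sum\eta_i^2=1$ on $\overline{\Gamma_C}$.

(a) Take $v_\chi=\sum_i\eta_i^2\chi W_i\,n$, and use (15) and the bound on $W_i$.

(b) Let $\varphi_i=\eta_i\phi$ and $z_i=\eta_i\,z\cdot n$. Since $\phi z-\sum_i\varphi_iz_in\in\ker\tau$, identity (14) gives

$$\langle\nu,\phi z\rangle=\sum_i\int\Phi_i\varphi_iz_i-\varkappa\sum_i\int\nabla W_i\cdot(\varphi_i\nabla z_i+z_i\nabla\varphi_i).$$

Now apply (15) to both $\varphi_i$ and $z_i$.

(c) Let $\varrho=cs^2$ with $c$ small, and let $\lambda(x)\ge s$. By Lemma 3.2(b), $\lambda>0$ on $B_\varrho'(x)$. The ball $B_\varrho(x)$ lies in one of the balls $B_r$, and the corresponding $W_i$ has zero trace on $B'_\varrho(x)$. Odd reflection and the scaled $H^2$ estimate show that $\nu$ has the density $-\varkappa\,\partial_nW_i$ on $B'_{\varrho/2}(x)$, with

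$$\|\partial_nW_i\|^2_{L^2(B'_{\varrho/2}(x))}\le C\varrho^{-1}\|\nabla W_i\|^2_{L^2(B_\varrho^+(x))}+C\varrho\|\Phi_i\|^2_{L^2(B_\varrho^+(x))}.$$

Cover $\{\lambda\ge s\}$ by such balls $B_{\varrho/2}(x)$, chosen so that the doubled balls have bounded overlap. On their union, the density has $L^2$ norm at most $C/s$. Let $\zeta:\mathbb R^d\to[0,1]$ be smooth, supported in this union and equal to one on $\{\lambda\ge s\}$. Then $(1-\zeta)z\in V_q$, so $\langle\nu,z\rangle=\langle\nu,\zeta z\rangle$. The Cauchy–Schwarz inequality finishes the proof. □

**Theorem 4.3.** *Let Assumption R hold. For all $q\in Q_\delta$, $\tilde u\in V$, $\gamma\ge1$ and $f,f'\in V_U'$,*

$$\|(\tilde G-G_q)f\|\le C\omega(t)^{1/2}\|f\|_U,\qquad|\langle f',(\tilde G-G_q)f\rangle|\le C\omega(t)\|f\|_U\|f'\|_U.\tag{16}$$

*Proof.* Both operators are symmetric and have norm at most one. We may therefore assume that $t$ is small and, by polarization, that $f'=f$ with $\|f\|_U\le1$. Put $v=G_qf$, $\tilde v=\tilde Gf$ and $\nu=f-Av$. Then

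$$\langle f,\tilde v\rangle=\|\tilde v\|^2+3\gamma\int\beta^2(\tau\tilde v)^2=\max_{z\in V}\Bigl\{2\langle f,z\rangle-\|z\|^2-3\gamma\int\beta^2(\tau z)^2\Bigr\}\le1.\tag{17}$$

Let $s=t^{1/16}$, and take $\phi$ from Corollary 3.5. Thus $\|\phi\|_{H^1}^2\le C\omega(t)$.

*Step 1: a lower bound.* Let $\chi=\max\{\phi,\min(1,|e|/s)\}$. By Lemma 4.1,

$$\|\chi\|_{H^1}^2\le C\omega(t)+Ct/s^2\le C\omega(t).$$

The function $z=v-v_\chi$ has trace $\tau z=(1-\chi)\tau v$, so $z\in V_q$. Moreover, $\tau z=0$ almost everywhere on $\{\beta>0\}$, by the following three cases.

- If $\lambda>0$, then $\tau v=0$.
- If $\lambda=0$ and $g\le s$, then $\phi=1$.
- If $g>s$, then $|e|\ge\tau e>g>s$, so $\chi=1$.

We insert $z$ in (17) and use $\langle f,z\rangle=a(v,z)$. This gives

$$\langle f,\tilde v\rangle\ge\|v\|^2-\|v_\chi\|^2\ge\langle f,v\rangle-C\omega(t).\tag{18}$$

*Step 2: $\tilde v$ is small where the pressure is not.* Test (13) with $\eta|\tilde v\cdot n|\,n$, where $\eta\in C_c^\infty(U)$ equals one on $\Gamma_C$. By Lemma 4.1 and (17),

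$$\int\lambda|\tau\tilde v|\le C\sqrt t+\Bigl(\frac1\gamma\int\beta^4\Bigr)^{1/2}\Bigl(\gamma\int\beta^2(\tau\tilde v)^2\Bigr)^{1/2}\le C\sqrt t.$$

Interpolation between $L^1$ and $L^4$ gives

$$\|\tau\tilde v\|_{L^2(\{\lambda\ge s\})}\le C(\sqrt t/s)^{1/3}.$$

Since $\{0<\lambda<s\}\subset Z_s$, Lemma 4.2(c) applies to $(1-\phi)\tilde v$. We obtain

$$|\langle\nu,(1-\phi)\tilde v\rangle|\le Cs^{-4/3}t^{1/6}=Ct^{1/12}\le C\omega(t).$$

*Step 3: an upper bound.* Since $\phi v\in V_q$, Lemma 4.2(b) gives

$$|\langle\nu,\phi\tilde v\rangle|=|\langle\nu,\phi(\tilde v-v)\rangle|\le C\omega(t)^{1/2}\|\tilde v-v\|.$$

From (17), Step 2 and Young's inequality,

$$\begin{aligned}\langle f,\tilde v\rangle\le2\langle f,\tilde v\rangle-\|\tilde v\|^2&=\langle f,v\rangle-\|\tilde v-v\|^2+2\langle\nu,\tilde v\rangle\\&\le\langle f,v\rangle-\tfrac12\|\tilde v-v\|^2+C\omega(t).\end{aligned}$$

Together with (18), this proves both estimates. □

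**4.2. Estimation.** We first identify the gradient of the unregularized objective. For $q\in Q_\delta$ define

$$p(q)=G_q\bigl(S(\mathcal Bq)-u_D\bigr),\qquad\theta(q)=\bigl\|q-\Pi\bigl(q_D-\alpha^{-1}\mathcal B^*p(q)\bigr)\bigr\|_Q.$$

**Corollary 4.4.** *Under Assumption R, $F$ is Fréchet differentiable at each $q\in Q_\delta$, with $\nabla F(q)=\alpha(q-q_D)+\mathcal B^*p(q)$, and*

$$\|\nabla F(q)-\nabla F(q')\|_Q\le C\omega(\|q-q'\|_Q)\qquad\forall q,q'\in Q_\delta.\tag{19}$$

*A control $q\in Q_\delta$ is strongly stationary if and only if $\theta(q)=0$. This holds in particular for every local minimizer of (P) that lies in $Q_\delta$.*

*Proof.* Let $f\in V_U'$ and $0\le\sigma\le1$. The function $\tilde u=S_\gamma(\mathcal Bq+\sigma f)$ has residual $\rho=-\sigma f$, and its derivative with respect to $\sigma$ is $\tilde Gf$. We integrate (16) over $\sigma$ and let $\gamma\to\infty$. This yields

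$$\|S(\mathcal Bq+f)-S(\mathcal Bq)-G_qf\|\le C\omega(\|f\|_*)^{1/2}\|f\|_U,\tag{20}$$

and the formula for $\nabla F$ follows.

Next, take $\tilde u=S_\gamma(\mathcal Bq')$, apply (16) at both $q$ and $q'$, and let $\gamma\to\infty$. Then (16) holds with $G_{q'}$ in place of $\tilde G$ and $t=\|\mathcal B(q-q')\|_*$. This implies (19).

Since $V_U'$ is dense in $V'$, (2) and (20) give $P_{\mathcal C}A^{-1}=G_q$. Hence $\mathcal C(\mathcal Bq)=V_q$, and the last two conditions in (3) say exactly that $p=p(q)$. Finally, $\theta(q)=0$ is the usual first-order condition for a differentiable function on $Q_{\rm ad}$. □

We arrive at the main result.

**Theorem 4.5.** *Let Assumption R hold, and let $q\in Q_\delta$ and $\gamma\ge1$. Let $\tilde u,\tilde p\in V$ be arbitrary with $\|\rho\|_*\le1$, and put $t=\|\rho\|_*+1/\gamma$. Then*

$$\|\tilde p-p(q)\|\le\|\rho^*\|_*+C\omega(t)^{1/2},\tag{21}$$

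$$\bigl\|\nabla F(q)-\alpha(q-q_D)-\mathcal B^*\tilde p\bigr\|_Q\le\|\mathcal B\|\,\|\rho^*\|_*+C\omega(t),\tag{22}$$

$$\bigl|\theta(q)-\|\rho^q\|_Q\bigr|\le\alpha^{-1}\bigl(\|\mathcal B\|\,\|\rho^*\|_*+C\omega(t)\bigr).\tag{23}$$

*Proof.* By (4), $\tilde p=\tilde G(\tilde u-u_D-\rho^*)$. Hence

$$\tilde p-p(q)=\tilde Ge-\tilde G\rho^*+(\tilde G-G_q)(u-u_D).$$

By Lemma 4.1, the first term has norm at most $C\sqrt t\le C\omega(t)$. The second has norm at most $\|\rho^*\|_*$. For the third we use (16) with $f=u-u_D$, which gives (21). Choosing also $f'=\mathcal Bh$ with $\|h\|_Q\le1$ gives (22). Since $\Pi$ is nonexpansive, (23) follows. □

## 5. Adaptive algorithms and examples

We now turn to the convergence of path following, first for remote and then for distributed controls. Afterwards we show that the rates are sharp and that the assumptions on the obstacle and on the control cannot be dropped.

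**5.1. Remote controls.** Here it suffices to drive the residuals to zero while $\gamma$ increases.

**Theorem 5.1.** *Let Assumption R hold and $\gamma_k\to\infty$. Let the three residuals of $(q_k,\tilde u_k,\tilde p_k)$ tend to zero. Suppose that a subsequence of $(q_k)$ converges weakly to some $\bar q\in Q_\delta$, for some $\delta>0$. Then $\bar q$ is strongly stationary, and along this subsequence*

$$(q_k,\tilde u_k,\tilde p_k)\to\bigl(\bar q,S(\mathcal B\bar q),p(\bar q)\bigr)\quad\text{strongly in }Q\times V\times V.$$

*Proof.* The triple $(\bar q,\tilde u_k,\tilde p_k)$ has the dual residual $\rho_k^*$ and the primal residual $\rho_k+\mathcal B(\bar q-q_k)$. Both tend to zero. Lemma 4.1 and (21) give the convergence of $\tilde u_k$ and $\tilde p_k$. Then $q_k=\rho_k^q+\Pi(q_D-\alpha^{-1}\mathcal B^*\tilde p_k)$ converges strongly, and $\theta(\bar q)=0$. □

Small residuals can be reached by refinement. Fix $\gamma$, and consider solutions of the Galerkin optimality system with bounded controls, on nested spaces with dense union. Along any subsequence on which the loads $\mathcal Bq_h$ converge, the states and adjoints converge in $V$ by Céa's lemma. Hence their residuals tend to zero.

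**5.2. Distributed controls.** We now drop Assumption R. As in [19], let $Q=Q_{\rm ad}=L^2(\Omega)^d$, and let $\mathcal B$ be the embedding.

Let $\gamma_k\to\infty$, and let $V_k\subset V$ be nested closed subspaces with dense union. Let $S_k$ be the Galerkin approximation of $S_{\gamma_k}$ in $V_k$. We assume that

$$S_k(\ell)\to S(\ell)\quad\forall\ell\in V'.\tag{24}$$

This is the usual convergence of the penalized finite element method. Put $F_k(q)=J(q,S_k(q))$. Its gradient is $\alpha(q-q_D)+p$, where the discrete adjoint state satisfies $\|p\|\le\|S_k(q)-u_D\|_*$.

To turn loads into controls, we define $R_{s,k}f\in V_k$ by

$$(R_{s,k}f,v)+\sqrt s\,a(R_{s,k}f,v)=\langle f,v\rangle\quad\forall v\in V_k.$$

**Algorithm 5.2.** *Choose $q_0\in Q$, and set $T_0=\emptyset$ and $k=1$.*

1. *Start a descent method for $F_k$ at the best point of $\{q_0,\dots,q_{k-1}\}\cup T_{k-1}$. Stop at a control $q_k$ with $\|\nabla F_k(q_k)\|_0\le1/k$.*
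2. *Let $u_k,p_k$ be its discrete state and adjoint, and put $\mu_k=u_k-u_D-Ap_k$.*
3. *For $s=2^{-1},\dots,2^{-k}$ compute*
$$\begin{aligned}h^1_{s,k}&=R_{s,k}A\bigl[S_k(q_k-sR_{s,k}\mu_k)-u_k\bigr],\\h^2_{s,k}&=R_{s,k}A\bigl[u_k+sp_k-S_k(q_k+sR_{s,k}Ap_k)\bigr].\end{aligned}$$
4. *Let $T_k$ be the set of the $2k$ controls $q_k+h^i_{s,k}$. Increase $k$ and go to step 1.*

The two families of trial steps test the two cone conditions in (3). They require forward solves only, and no knowledge of the contact set.

**Theorem 5.3.** *Let $K$ be nonempty and polyhedric, let $Q_{\rm ad}=L^2(\Omega)^d$, and assume (24). Then the sequence $(q_k)$ of Algorithm 5.2 is relatively compact in $L^2(\Omega)^d$, the values $F(q_k)$ converge, and every accumulation point is strongly stationary.*

*Proof. Compactness.* Since $F_k(q_k)\le F_k(q_0)\le C$, the controls are bounded. So are $u_k$ and $p_k$ in $V$. Because $\alpha(q_k-q_D)+p_k\to0$ in $L^2$, the sequence $(q_k)$ is relatively compact.

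The maps $S_k$ have Lipschitz constant one, and bounded sets of $L^2(\Omega)^d$ are relatively compact in $V'$. By (24), $F_k\to F$ uniformly on bounded sets. Step 1 gives $F_k(q_k)\le F_k(q_i)$ for $i<k$. Hence $F(q_k)\to F^*=\inf_iF(q_i)$.

*Limits of the trial steps.* Let $q_k\to\bar q$ along a subsequence. Then

$$u_k\to\bar u=S(\bar q),\qquad p_k\rightharpoonup\bar p=-\alpha(\bar q-q_D)\quad\text{in }V,$$

and $\mu_k\rightharpoonup\bar\mu=\bar u-u_D-A\bar p$ in $V'$.

Fix $s=2^{-j}$ and let $R_s=(I+\sqrt sA)^{-1}$. If $f_k\rightharpoonup f$ in $V'$, then $R_{s,k}f_k\to R_sf$ weakly in $V$, and thus strongly in $L^2$. So the trial steps converge in $L^2$ to

$$h_s^1=R_sA\bigl[S(\bar q-sR_s\bar\mu)-\bar u\bigr],\qquad h_s^2=R_sA\bigl[\bar u+s\bar p-S(\bar q+sR_sA\bar p)\bigr].$$

We pass to the limit in $F_{k+1}(q_{k+1})\le F_{k+1}(q_k+h^i_{s,k})$ and obtain

$$F(\bar q)=F^*\le F(\bar q+h_s^i),\qquad i=1,2.\tag{25}$$

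*Small steps.* Expansion in eigenfunctions of $A$ shows that $R_s$ is a contraction on $V'$ and converges pointwise to the identity as $s\to0$. It also shows that $\|R_sf\|_0^2\le\|f\|_*^2/(4\sqrt s)$. Hence $\|h_s^i\|_0^2=O(s^{3/2})$. By (2), with $\mathcal C=\mathcal C(\bar q)$,

$$h_s^i/s\to Az_i\ \text{ in }V',\qquad z_1=P_{\mathcal C}(-A^{-1}\bar\mu),\qquad z_2=\bar p-P_{\mathcal C}\bar p.$$

We divide (25) by $s$ and use (2) again. This gives

$$0\le(\bar u-u_D,P_{\mathcal C}z_i)-a(\bar p,z_i).$$

For $i=1$ we have $P_{\mathcal C}z_1=z_1$, and the right-hand side equals $\langle\bar\mu,z_1\rangle=-\|z_1\|^2$. For $i=2$ we have $P_{\mathcal C}z_2=0$, and it equals $-\|z_2\|^2$. Thus $z_1=z_2=0$. These are the two cone conditions in (3). □

**5.3. Examples in two and three dimensions.** Let $\Omega=(-5,5)^{d-1}\times(0,3)$, let $\Gamma_D$ be the top face, and let $\Gamma_C=B_2'$. Fix a smooth function $\vartheta$ with $\vartheta=1$ on $[0,1]$ and $\vartheta=0$ on $[2,3]$. For $\zeta\in C_c^\infty(B_4')$ put

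$$\mathcal E\zeta=\vartheta(x_d)\,\bigl(x_d\nabla_{x'}\zeta,\,-\zeta\bigr).$$

Then $\tau\mathcal E\zeta=\zeta$, and the strain of $\mathcal E\zeta$ vanishes on $\partial\Omega$. So $A\mathcal E\zeta$ is a smooth volume force.

**Proposition 5.4** (Sharpness). *There are data satisfying Assumption R, with $Q_{\rm ad}=Q=\mathbb R$ and $F(q)\ge F(0)+\frac\alpha2q^2$, for which the following holds. For every large $\gamma$ there is $q_\gamma\in Q_{1/2}\cap(0,\gamma^{-2}]$ whose exact penalized state and adjoint satisfy*

$$\rho=\rho^*=0,\qquad|\rho^q|\le\frac C\gamma,\qquad\theta(q_\gamma)\ge\frac c{\log\gamma},\qquad\|\tilde p-p(q_\gamma)\|\ge\frac c{\sqrt{\log\gamma}}.$$

*Proof.* Let $v_0=\mathcal E\zeta$ with $\zeta=1$ on $B_3'$. The force $\ell=Av_0$ vanishes in $U=B_3'\times(-1,1)$. We choose

$$\psi=(|x'|^2-1)^2,\qquad\mathcal Bq=q\ell,\qquad u_D=\ell,\qquad q_D=-\alpha^{-1}\|v_0\|^2.$$

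Then $S(0)=0$ and $G_0=A^{-1}$. By Lemma 3.2(d), all small $q$ lie in $Q_{1/2}$.

Let $e_q=qv_0-S(q\ell)$. It vanishes for $q\le0$. For $q>0$, testing (1) with $v=0$ gives

$$q\langle\ell,e_q\rangle=\|e_q\|^2+a(S(q\ell),e_q)\ge\|e_q\|^2.\tag{26}$$

Quadratic growth now follows from

$$F(q)-F(0)=\tfrac12\|S(q\ell)\|_0^2+\tfrac\alpha2q^2+\langle\ell,e_q\rangle.$$

For small $q>0$ we have $\tau e_q\ge q-\psi\ge q/2$ wherever $\bigl||x'|-1\bigr|\le\sqrt q/5$. By Plancherel's theorem, the mean of a function over an interval of small length $\epsilon$ is at most $C|\log\epsilon|^{1/2}$ times its $H^{1/2}(\mathbb R)$ norm. We apply this directly if $d=2$, and in each meridian half-plane if $d=3$. It gives $\|e_q\|^2\ge cq^2/|\log q|$.

By (20), the function $q\mapsto\langle\ell,e_q\rangle$ has derivative $\langle\ell,(G_0-G_q)\ell\rangle$. Using (26) and the mean value theorem, we find $q_\gamma\in(0,\gamma^{-2}]$ with

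$$\|(G_0-G_{q_\gamma})\ell\|^2=\langle\ell,(G_0-G_{q_\gamma})\ell\rangle\ge c/\log\gamma.\tag{27}$$

The equality holds because $G_{q_\gamma}\ell$ is an orthogonal projection of $G_0\ell=v_0$.

For $\tilde u=S_\gamma(q_\gamma\ell)$ we have $\|\tilde u\|\le C\gamma^{-2}$, and hence $\|\beta\|_{L^4}\le C/\gamma$. Thus $\|\tilde G-A^{-1}\|\le C/\gamma$. It follows that $\tilde p=-v_0+O(1/\gamma)$ and $\rho^q=O(1/\gamma)$. On the other hand, $p(q_\gamma)=-G_{q_\gamma}\ell+O(\gamma^{-2})$. Both lower bounds now follow from (27). □

Since $\theta(0)=0$, the modulus in (19) is sharp as well. So is the dependence of Theorem 4.5 on $\rho$, because the triple $(q_\gamma,0,-v_0)$ has residuals $O(\gamma^{-2})$ for every penalty parameter. In Proposition 5.4, the regularization estimator of [19] has modulus $3|\int\beta^3\tau\tilde p|=O(\gamma^{-3})$. It does not detect the stationarity error.

**Proposition 5.5** (Spurious limits). *Suppose that Assumption R is weakened either by allowing $\psi\in C^\infty$ or by allowing distributed controls. Then there are data and a triple with control in $Q_{1/2}$ whose residuals vanish for every $\gamma$, although $F$ has a direction of first-order descent at that control.*

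*Proof.* The mechanism is that of [1, Example 1.2].

For the first case, modify the preceding example. Let $\psi\ge0$ be smooth, zero on $B_1'$ and at least one outside $B'_{3/2}$. Reverse the signs of $u_D$ and $q_D$. The residuals of $(0,0,v_0)$ vanish. For $q>0$ we have $\tau e_q\ge q$ on $B_1'$, so (26) gives

$$F(q)-F(0)=-\langle\ell,e_q\rangle+O(q^2)\le-cq+O(q^2).$$

For the second case, let $\psi=|x'|^2$. Choose $\zeta_1\in C_c^\infty(B'_{3/2};[0,1])$ with $\zeta_1=1$ on $B_1'$, and a nonzero, nonnegative $\zeta_2\in C_c^\infty(B_1')$. Put

$$\bar u=\mathcal E(\zeta_1\psi),\quad\bar p=\mathcal E\zeta_2,\quad\bar q=A\bar u,\quad u_D=\bar u-A\bar p,\quad q_D=\bar q+\bar p/\alpha.$$

The residuals of $(\bar q,\bar u,\bar p)$ vanish. For $s>0$ let $e_s=\bar u+s\bar p-S(\bar q+sA\bar p)$. Then $\tau e_s\ge s\zeta_2$ on $B_1'$. Testing (1) with $\bar u$ gives $s\,a(\bar p,e_s)\ge\|e_s\|^2\ge cs^2$. Therefore

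$$F(\bar q+sA\bar p)-F(\bar q)=-a(\bar p,e_s)+O(s^2)\le-cs+O(s^2).\qquad\square$$

## 6. Conclusions and outlook

We considered remote controls of a homogeneous isotropic body with a flat contact surface, an analytic obstacle and no contact near the rim. In this setting, the residuals of the penalized optimality system control the stationarity error of the contact problem. The price is a logarithm. It is attained when a new contact zone appears, and it reflects the modulus of continuity of the exact gradient. For unconstrained distributed controls, small residuals are not enough, but two additional line searches restore convergence to strongly stationary points.

The constant in Theorem 4.5 comes partly from compactness arguments and is not explicit. Theorem 5.3 gives no rate, and we have not tested Algorithm 5.2 numerically.

A natural next step is a computable estimator that detects when the logarithmic case does not occur. Curved contact surfaces and anisotropic materials need a substitute for the exact scalar reduction of Lemma 3.1. The same is true of friction and plasticity, the extensions proposed in [19].

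## Appendix A. Proof of Lemma 3.1

Choose $B_R=B_R(x_0)\subset U$. On fields supported in $B_R$, the functional $\nu$ depends only on the normal trace. It therefore defines a distribution $\nu'\in H^{-1/2}_{\rm loc}(B_R')$.

Take $\chi\in C_c^\infty(B_R')$ equal to one on $B'_{R/2}$, and $\chi_1\in C_c^\infty(B_R'\setminus\overline{B'_{R/2}})$ with integral one. Then

$$\nu_0=\chi\nu'-\langle\nu',\chi\rangle\chi_1\in H^{-1/2}(\mathbb R^{d-1})$$

has compact support and mean zero, and it equals $\nu'$ on $B'_{R/2}$. Its norm is at most $C(\|v\|+\|f\|_{L^2(\Omega\cap U)})$, and its Fourier transform is $O(|\xi|)$ at the origin.

Define $W^0$ and a vector field $P$ by their Fourier transforms in $x'$:

$$\widehat{W^0}=-\frac{\hat\nu_0(\xi)}{\varkappa|\xi|}\,e^{-|\xi|x_d},\qquad\hat P_j=-\frac{i\xi_j}{|\xi|}\widehat{W^0}\quad(j<d),\qquad P_d=W^0.$$

Then $W^0$ is harmonic with $\varkappa\,\partial_nW^0=-\nu_0$, and $P$ is free of divergence and curl. With $b=\mu_m/(\lambda_m+\mu_m)$, set

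$$v_1=\frac1{1+b}\bigl(x_d\nabla W^0+bP-(1+2b)W^0e_d\bigr).$$

By Plancherel's theorem, $W^0$ and $v_1$ lie in $H^1(\mathbb R^{d-1}\times(0,R))$, with norms at most $C\|\nu_0\|_{H^{-1/2}}$. We compute

$$(1+b)\operatorname{div}v_1=-2b\,\partial_dW^0,\qquad(1+b)\Delta v_1=2\nabla\partial_dW^0.$$

Hence $v_1$ solves the homogeneous Lamé system. On $\{x_d=0\}$, its displacement and stress satisfy

$$v_1\cdot n=W^0,\qquad\sigma_{jd}(v_1)=0\quad(j<d),\qquad\sigma_{dd}(v_1)=-\frac{2\mu_m}{1+b}\,\partial_dW^0=-\nu_0.$$

These identities are classical for smooth $\nu_0$ and hold weakly in general, by mollification.

Consequently $v_2=v-v_1$ satisfies $a(v_2,z)=\langle f,z\rangle$ for all fields $z$ supported in $B_{R/2}$. This is a traction-free problem with an $L^2$ volume force, so $v_2\in H^2(B^+_{R/4})^d$ with the corresponding bound. We take $r=R/4$ and $y=v_2\cdot n$.

If $f$ vanishes in $U$, all tangential derivatives of $v_2$ solve the same homogeneous problem. We apply Caccioppoli's inequality, which holds by Korn's inequality, on $k$ equally spaced half-balls between $B^+_{R/3}$ and $B^+_{R/2}$. This gives

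$$\|\nabla_{x'}^kv_2\|_{H^1(B^+_{R/3})}\le C(Ck)^k\|v\|.$$

The trace theorem and Sobolev's embedding on $B'_{R/3}$ yield the pointwise bounds. □
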